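# Irregularity of LQ Control Is Invariant under Comparable Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a linear-quadratic (LQ) problem irregular if its value matrix satisfies the Riccati equation only after a correction. Zhang and Xu studied corrections $P_1(T)$ of the terminal weight $H$; in general the correction is a matrix measure in time. This paper asks whether the correction can be removed by retuning the weights. We consider Itô systems with bounded random coefficients, a scalar Brownian motion and nonnegative weights. If two sets of weights bound each other up to a constant, their corrections act at the same times and with the same rank. For constant weights, regularity therefore depends only on their null spaces, although the existence of an optimal controller does not. The reason is that the range of the correction meets the range of the left limit of the value matrix only at zero. It follows that $H+P_1(T)$ is always a Schur complement of $H$, and that for deterministic data the correction has no singular continuous part.

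Under the same assumptions we prove a converse: a corrected Riccati solution which has this range property, and is within a constant factor of the value, equals the value.

## I. Introduction

LQ optimal control is usually solved through a Riccati equation, and the regular case is well understood. For deterministic coefficients, the equation with a Moore–Penrose inverse was studied in [1], and its relation to optimal feedback was settled in [17]. For random coefficients it was solved with a positive control weight in [19], with nondegenerate control noise and terminal weight in [14], given a strict subsolution in [10], and under uniform convexity in [18].

Less is known in the irregular case. Without noise, the value is the maximal solution of an integral matrix inequality [8]. For time-invariant systems without noise there is also a geometric theory [12], [13] and a rank-minimizing property [16]. The subspaces of that theory depend only on the null space of the running cost. They are constructed for constant coefficients, and the construction is not available for measurable or random ones.

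Zhang and Xu [21] proposed to regularize the cost by replacing $H$ with $H+P_1(T)$. The controller then has two tasks: to minimize the new cost and to achieve $P_1(T)x(T)=0$. The matrix $P_1(T)$ is left undetermined there. More recently, Zhang, Yang and Meng [20] showed that, under a quadratic lower bound on the cost, the value satisfies the Riccati equation corrected by a nonnegative matrix measure. They proved that the measure vanishes where the effective control weight is uniformly positive. They also showed by examples that it may be absolutely continuous, singular continuous or atomic.

In this paper we ask whether the second task can be avoided by choosing other numerical values for the weights. For nonnegative weights and bounded random coefficients we obtain the following results.

- The two tasks never overlap: the ranges of the correction and of the remaining cost intersect only at zero (Theorem 1, which also has a form for indefinite weights). In particular, $H+P_1(T)$ is a Schur complement of $H$ (Corollary 1).
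- Weights that are comparable up to a constant have corrections of the same rank at the same times (Theorem 2). Such retuning neither removes nor creates irregularity.
- The range property and an upper estimate of the value up to a constant factor identify the value exactly (Theorem 3). The criterion of [20] requires controllers whose excess cost tends to zero.

In dimension one, the range property says that the correction acts only where the value vanishes. This is the Skorokhod condition familiar from submartingales of class $(\Sigma)$ [15]. A scalar relative of Theorem 3 is the characterization of the opportunity process in mean-variance hedging [7]. The proofs borrow parallel sums [4], convex duality [5] and Snell envelopes [11].

Section II treats the retuning problem and Section III the identification of the value. Section IV concludes. The lemmas are proved in the Appendix.

*Notation.* A prime denotes transposition and $M^\dagger$ the Moore–Penrose inverse. Symmetric matrices are ordered as quadratic forms. We write $Y_-(t)=Y(t-)$. The filtration $\mathcal F_t$ is the augmented filtration of a scalar Brownian motion $w$. Thus local martingales are continuous stochastic integrals, and stopping times and adapted càdlàg processes are predictable. Stopping times take values in $[0,T]$.

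## II. Retuning an irregular performance

Consider the system
$$dx=(Ax+Bu)\,dt+(\bar Ax+\bar Bu)\,dw,\qquad x(\sigma)=\xi, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\sigma$ is a stopping time and $\xi\in L^2(\mathcal F_\sigma)$. If $u$ is predictable and $E\int_\sigma^T|u|^2dt<\infty$, we call $(x,u)$ a *pair from* $(\sigma,\xi)$. Its cost is
$$J(\sigma,\xi;u)=E\Big[\int_\sigma^T\ell(x,u)\,dt+x'(T)Hx(T)\Big], \tag{2}$$
$$\ell(x,u)=\begin{pmatrix}x\\u\end{pmatrix}'N\begin{pmatrix}x\\u\end{pmatrix},\qquad N=\begin{pmatrix}Q&S'\\S&R\end{pmatrix}.$$
The processes $A,B,\bar A,\bar B$ and $N=N'$ are bounded and predictable. The matrix $H=H'$ is bounded and $\mathcal F_T$-measurable. In [21] the data are deterministic and $S=0$. Let $\Phi$ be the fundamental matrix of (1) for $u=0$ and $\sigma=0$; it is continuous and invertible.

**Assumption 1.** There is a constant $c_0$ with $J(\sigma,\xi;u)\ge-c_0E|\xi|^2$ for all pairs.

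**Assumption 2.** $N\ge0$ and $H\ge0$. (This implies Assumption 1.)

Two nonnegative weights $(N,H)$ and $(\tilde N,\tilde H)$ are *comparable* if, for a constant $c\ge1$,
$$c^{-1}N\le\tilde N\le cN,\qquad c^{-1}H\le\tilde H\le cH. \tag{3}$$
For constant matrices this means $\ker N=\ker\tilde N$ and $\ker H=\ker\tilde H$.

**Problem 1.** For a given system (1), can an irregular cost be made regular by passing to comparable weights?

### A. What is the correction of an irregular LQ control

Following [20], a *corrected solution* is a bounded, symmetric, adapted càdlàg process $Y$ with $Y(T)=H$ and
$$dY=-\big[A'Y+YA+\bar A'Y\bar A+\bar A'L_Y+L_Y\bar A+Q-\Gamma'\Upsilon^\dagger\Gamma\big]dt+d\Lambda_Y+L_Y\,dw. \tag{4}$$
Here $\Lambda_Y$ is an adapted càdlàg matrix process, increasing and null at $0$. We also require, $dt\,dP$-a.e.,
$$\Upsilon=R+\bar B'Y\bar B\ge0,\quad \Gamma=B'Y+\bar B'(Y\bar A+L_Y)+S,\quad \operatorname{Range}\Gamma\subseteq\operatorname{Range}\Upsilon. \tag{5}$$
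With $\Lambda_Y=0$, (4)–(5) is the Riccati equation with its regularity condition.

A *clock* is an adapted càdlàg increasing process $\nu$, null at $0$, with respect to which $dt$ and all finite-variation terms under discussion have predictable densities. We write $dt=\beta\,d\nu$ and $d\Lambda_Y=\lambda_Y\,d\nu$. From now on "a.e." refers to $d\nu\,dP$ unless stated otherwise. For a symmetric semimartingale with $dZ=\alpha_Z\,d\nu+L_Z\,dw$, put
$$\mathcal G_Z(x,v)=x'\alpha_Zx+\beta\,(2x'L_Zv+v'Z_-v). \tag{6}$$
This is linear in $Z$. With $v=\bar Ax+\bar Bu$, (4) and (5) give, a.e. and for all $(x,u)$,
$$\mathcal G_Y(x,v)+\beta\big[2x'Y_-(Ax+Bu)+\ell(x,u)\big]=x'\lambda_Yx+\beta\,(u+\Upsilon^\dagger\Gamma x)'\Upsilon(u+\Upsilon^\dagger\Gamma x). \tag{7}$$
Conversely, by the extended Schur lemma [2], a bounded symmetric semimartingale ending at $H$ is a corrected solution if the left side of (7) is a nonnegative form in $(x,u)$ a.e.

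For a pair from $(\sigma,\xi)$, let $\mathcal D_Y^x(t)$ be the integral of (7) along the pair over $(\sigma,t]$ with respect to $\nu$. By Itô's formula,
$$x'Yx+\int_\sigma^t\ell\,dr-\mathcal D_Y^x\quad\text{is a continuous martingale.} \tag{8}$$
Indeed, it is a local martingale whose first two terms have an integrable supremum. Localization gives $E\mathcal D_Y^x(T)<\infty$, so the whole process has an integrable supremum. In particular,
$$J(\sigma,\xi;u)=E\,\xi'Y(\sigma)\xi+E\,\mathcal D^x_Y(T). \tag{9}$$

**Lemma 1** ([20, Theorem 2.3]). *Under Assumption 1 there is a corrected solution $V$ such that, for all $(\sigma,\xi)$,*
$$\inf_uJ(\sigma,\xi;u)=E\,\xi'V(\sigma)\xi. \tag{10}$$

*Proof.* A short derivation from [18] is given in Appendix A. ∎

By (9), every corrected solution satisfies $Y\le V$. Moreover $E\mathcal D_V^{x_j}(T)\to0$ along every minimizing sequence.

We call $\Lambda=\Lambda_V$ *the correction*, write $\lambda=\lambda_V$, and set
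$$P_1(T)=V(T-)-H=-\Lambda\{T\}.$$
The cost is *regular* if $\Lambda=0$. For systems without noise, with deterministic data and bounded $R^\dagger$, this is the definition of [21]: the Riccati solution is then unique, and its gain is bounded. In general the Riccati equation may have several solutions (Remark 2), and our definition refers to the value.

Suppose that $\Lambda$ is concentrated at $T$. By (9), a pair is optimal exactly when $\Upsilon u+\Gamma x=0$ and $P_1(T)x(T)=0$. These are the two tasks of [21].

### B. Why is the question difficult?

Comparable weights clearly have comparable values. However, $\Lambda$ is a part of the differential of the value, and inequalities cannot be differentiated. Closely related properties do change under retuning. Consider
$$dx_1=u\,dw,\qquad dx_2=x_1\,dt,\qquad dx_3=x_3\,dw,$$
with $N=0$ and terminal cost $(x_2+bx_3)^2+x_3^2$. These weights are comparable for all real $b$. The process $z=x_2+(T-t)x_1+bx_3$ has no drift, so
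$$J=z^2(t_0)+e^{T-t_0}x_3^2(t_0)+E\int_{t_0}^T\big[(T-t)u+bx_3\big]^2dt.$$
The last term has infimum zero. For $b=0$ the feedback $u=0$ is optimal. For $b\ne0$ and $x_3(t_0)\neq0$ no optimal controller exists, since $x_3/(T-t)$ is not square integrable.

For time-varying weights, the uniform constant in (3) cannot be dropped. Take $\dot x=u$, $Q=S=0$ and $H=1$. The cost with $R=1$ is regular. For $R=T-t$ the integral of $1/R$ diverges at $T$, so $V=0$ on $[0,T)$ and $P_1(T)=-1$.

### C. Solution to the retuning problem

For $M_1,M_2\ge0$, the parallel sum $M_1:M_2=M_1(M_1+M_2)^\dagger M_2$ satisfies (see [4])
$$x'(M_1:M_2)x=\min_{x_1+x_2=x}\big(x_1'M_1x_1+x_2'M_2x_2\big). \tag{11}$$
We say that $M_1$ and $M_2$ are *separated* if $M_1:M_2=0$. By (11), this means $\ker M_1+\ker M_2=\mathbb R^n$. Equivalently, $\operatorname{Range}M_1\cap\operatorname{Range}M_2=\{0\}$.

**Theorem 1.** *Under Assumption 1, $V_--Y_-$ and $\lambda$ are separated a.e., for every corrected solution $Y$. Under Assumption 2, $V_-$ and $\lambda$ are separated a.e.*

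*Proof.* Under Assumption 2, the process equal to $0$ before $T$ and to $H$ at $T$ is a corrected solution. So it suffices to prove the first statement.

Put $\Delta=V-Y\ge0$. Fix $\zeta\in\mathbb R^n$, let $x^0=\Phi\zeta$ be the uncontrolled state, and regard $\mathcal D^0=\mathcal D_V^{x^0}$ as a measure on $(0,T]$. Given a stopping time $\sigma$, take a minimizing sequence $(x_j,u_j)$ from $(\sigma,x^0(\sigma))$. Then $z_j=x^0-x_j$ is the state of a pair from $(\sigma,0)$.

By (8), $z_j'\Delta z_j-\mathcal D_V^{z_j}+\mathcal D_Y^{z_j}$ is a continuous martingale null at $\sigma$. Hence, for every stopping time $\theta\ge\sigma$,
$$E\,[z_j'\Delta_-z_j](\theta)\le E\,\mathcal D_V^{z_j}(\theta-), \tag{12}$$
with the convention $\mathcal D_V^{z_j}(\sigma-)=0$. The quantity $(E\mathcal D_V^{x}(\theta-))^{1/2}$ is a seminorm on pairs starting at $\sigma$, and it tends to zero along $x_j$. Therefore
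$$\lim_jE\,\mathcal D_V^{z_j}(\theta-)=E\,\mathcal D^0\big((\sigma,\theta)\big). \tag{13}$$

The rest of the proof has two steps. The first concerns the continuous part $\kappa$ of $\nu$. Let $\theta_a=\inf\{t:\kappa(t)\ge a\}\wedge T$, fix $\delta>0$, and take $\sigma=\theta_a$. Apply (11) to $x^0=z_j+x_j$, change time and use (12):
$$\begin{aligned}E\int_{\theta_a}^{\theta_{a+\delta}}x^{0\prime}(\Delta_-:\lambda)x^0\,d\kappa&\le\int_a^{a+\delta}E\,[z_j'\Delta_-z_j](\theta_r)\,dr+E\,\mathcal D_V^{x_j}(T)\\&\le\delta\,E\,\mathcal D_V^{z_j}(\theta_{a+\delta}-)+E\,\mathcal D_V^{x_j}(T).\end{aligned}$$
Let $j\to\infty$, use (13), and sum over $a=0,\delta,2\delta,\dots$. This gives
$$E\int_0^Tx^{0\prime}(\Delta_-:\lambda)x^0\,d\kappa\le\delta\,E\,\mathcal D^0\big((0,T]\big).$$
Since $\delta$ is arbitrary, the left side is zero.

The second step concerns the atoms. Let $\tau>0$ be a stopping time, announced by $\sigma_i\uparrow\tau$ with $\sigma_i<\tau$. Applying (11)–(13) with $\sigma=\sigma_i$ and $\theta=\tau$ gives
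$$E\big[x^{0\prime}(\tau)\big(\Delta(\tau-):\Lambda\{\tau\}\big)x^0(\tau)\big]\le E\,\mathcal D^0\big((\sigma_i,\tau)\big).$$
The right side tends to zero by dominated convergence. Countably many such $\tau$ exhaust the atoms of $\nu$, and at an atom $\Lambda\{\tau\}$ is a positive multiple of $\lambda(\tau)$.

Finally, let $\zeta$ run through a basis and use the invertibility of $\Phi$. ∎

Under Assumption 2, Theorem 1 shows that the rank of the correction can be read from its restriction to
$$\mathcal K(t)=\ker V(t-).$$
On a null space an inequality can be differentiated, even if that space moves irregularly. This is the content of the following matrix form of Tanaka's formula.

**Lemma 2.** *Let $Z\ge0$ be a matrix semimartingale. Then, a.e., $\mathcal G_Z(k,v)\ge0$ for all $k\in\ker Z_-$ and all $v$.*

*Proof.* See Appendix B. ∎

We can now answer Problem 1.

**Theorem 2.** *Let $(N,H)$ and $(\tilde N,\tilde H)$ be comparable nonnegative weights for the same system, with corrections $\lambda\,d\nu$ and $\tilde\lambda\,d\nu$. Then the two problems have the same subspaces $\mathcal K(t)$, and a.e.*
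$$c^{-1}k'\lambda k\le k'\tilde\lambda k\le c\,k'\lambda k\quad(k\in\mathcal K),\qquad\operatorname{rank}\tilde\lambda=\operatorname{rank}\lambda. \tag{14}$$
*In particular, almost surely the two corrections have the same null sets. One cost is regular if and only if the other is. One correction is concentrated at $T$ if and only if the other is.*

*Proof.* By (3) and (10), $c^{-1}V\le\tilde V\le cV$. Hence $\ker\tilde V_-=\mathcal K$. For $k\in\mathcal K$, (7) reduces to
$$k'\lambda k=\min_u\big[\mathcal G_V(k,\bar Ak+\bar Bu)+\beta\,\ell(k,u)\big], \tag{15}$$
and likewise for the second problem. Lemma 2 with $Z=cV-\tilde V$ gives $\mathcal G_{\tilde V}(k,v)\le c\,\mathcal G_V(k,v)$ for all $v$. Since $\tilde\ell\le c\ell$, (15) yields $k'\tilde\lambda k\le c\,k'\lambda k$. The other inequality follows by symmetry.

Consequently $\mathcal K\cap\ker\lambda=\mathcal K\cap\ker\tilde\lambda$. By Theorem 1, $\mathcal K+\ker\lambda=\mathbb R^n$, so
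$$\operatorname{rank}\lambda=\dim\mathcal K-\dim(\mathcal K\cap\ker\lambda). \tag{16}$$
The same formula holds for $\tilde\lambda$, and the ranks agree. ∎

We conclude this section by describing the correction. First, each jump is a Schur complement, that is, a shorted operator in the sense of [3].

**Corollary 1.** *Under Assumption 2, almost surely, for all $t\in(0,T]$ and $x\in\mathbb R^n$,*
$$x'V(t-)x=\min_{k\in\mathcal K(t)}(x+k)'V(t)(x+k),\qquad\operatorname{rank}V(t)=\operatorname{rank}V(t-)+\operatorname{rank}\Lambda\{t\}.$$
*If $W$ is the orthogonal projector onto $\mathcal K(T)$, then*
$$P_1(T)=-HW(WHW)^\dagger WH. \tag{17}$$
*The same $W$ serves for all comparable weights.*

*Proof.* We have $V(t)=V(t-)+\Lambda\{t\}$, and the summands are separated. So their ranks add. For $k\in\mathcal K(t)$,
$$(x+k)'V(t)(x+k)=x'V(t-)x+(x+k)'\Lambda\{t\}(x+k).$$
By separation, some $k$ makes the last term zero. Carrying out the minimization at $t=T$ gives (17). The last assertion is part of Theorem 2. ∎

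**Corollary 2.** *Let Assumption 2 hold, with deterministic coefficients and weights. Then $\Lambda$ has no singular continuous part. Its absolutely continuous part vanishes if and only if, for Lebesgue-a.e. $t$,*
$$\text{every }k\in\mathcal K(t)\text{ admits }u\text{ with }\ \ell(k,u)=0,\quad\bar Ak+\bar Bu\in\mathcal K(t). \tag{18}$$

*Proof.* Here $V$ is deterministic (Appendix A). So $L_V=0$, and we may take $\nu$ deterministic. Apply Lemma 2, with $v=0$, to $V$ and to the reversed function $t\mapsto V((T-t)-)$. Off the atoms of $\nu$, the two inequalities give $k'\alpha_Vk=0$ for $k\in\mathcal K$. There (15) becomes
$$k'\lambda k=\beta\min_u\big[\ell(k,u)+(\bar Ak+\bar Bu)'V(\bar Ak+\bar Bu)\big].$$
By (16), $\lambda=0$ exactly when this vanishes for all $k\in\mathcal K$. On the singular continuous part of $\nu$ it does, because $\beta=0$. Where $\beta>0$, it does exactly when (18) holds. ∎

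Now let $A,B,\bar A,\bar B$ be constant, and let $(N,H)$ be comparable to constant nonnegative weights $(N_0,H_0)$. Put $\mathcal S_0=\{0\}$ and
$$\mathcal S_{j+1}=\Big\{Ax+Bu:\ x\in\mathcal S_j,\ \ \bar Ax+\bar Bu\in\mathcal S_j,\ \ N_0\tbinom xu=0\Big\}.$$
The sequence increases and is stationary from $\mathcal S=\mathcal S_n$ on. Without noise, $\mathcal S$ is the strongly reachable subspace of [13]. Related stochastic subspaces appear in [6].

**Corollary 3.** *In this setting, suppose that $\ker H_0\subseteq\mathcal S$, for example that $H_0>0$. Then $\mathcal K(t)=\mathcal S$ on $(0,T]$, so (17) determines $P_1(T)$. The correction is concentrated at $T$ if and only if (18) holds with $\mathcal K=\mathcal S$.*

*Proof.* By Theorem 2 we may take $(N,H)=(N_0,H_0)$. Suppose that $V\mathcal S_j=0$ on $[0,T)$, and let $(x,u)$ be as in the definition of $\mathcal S_{j+1}$. On $(0,T)$ we have $\alpha_Vx=0$, and the nonnegative form (7) vanishes at $(x,u)$. Its bilinear pairing of $(x,u)$ with any $(z,0)$, namely $\beta z'V(Ax+Bu)$, therefore vanishes too. By right continuity, $V\mathcal S_{j+1}=0$ on $[0,T)$. Thus $V\mathcal S=0$ there.

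Let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$. Since $\mathcal S$ is stationary, there is $c_1>0$ with
$$|\Pi(Ax+Bu)|^2\le c_1\big(|\Pi x|^2+|\Pi(\bar Ax+\bar Bu)|^2+\ell(x,u)\big).$$
Itô's formula then gives $\frac d{dt}E|\Pi x|^2\ge-(c_1+1)E|\Pi x|^2-E\ell$ along every pair. Also $\Pi\le c_2H_0$ for some $c_2$. Gronwall's inequality gives $V\ge\delta\Pi$ with $\delta>0$.

Hence $\mathcal K=\mathcal S$, and $\ker V(t)=\mathcal S$ for $t<T$. By Corollary 1 there is no atom before $T$, and Corollary 2 completes the proof. ∎

**Remark 1.** The hypotheses of Corollaries 1 and 2 are needed.

- *Nonnegative weights.* Take $T=1$, $\dot x=u$, $Q=R=0$, $H=1$ and $S=-f$, where $2f$ is the Cantor function (compare [20, Section 6]). Then $J=f(t_0)\xi^2+E\int x^2df+\frac12Ex^2(1)$, so $V=f$ on $[0,1)$. The correction has a singular continuous part, and it removes exactly half of $H$.
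- *Deterministic data.* Take $dx=1_{\{w<0\}}u\,dt$, $N=0$ and $H=1$. High-gain feedback makes $x(T)$ arbitrarily small unless $w$ stays nonnegative. Hence $V(t)=P(w\ge0\text{ on }[t,T]\mid\mathcal F_t)$ for $t<T$. The reflection principle and Tanaka's formula give $d\Lambda=dl/\sqrt{2\pi(T-t)}$ on $(0,T)$, where $l$ is the local time of $w$ at zero.

## III. Identification of the value with irregular performance

In this section Assumption 2 is in force. Equation (4) has many solutions, which leads to the converse of Theorem 1.

**Problem 2.** When does the separation of $Y_-$ and $\lambda_Y$ imply that $Y=V$?

### A. Preliminaries on the costate

For a vector $p$ and a matrix $M\ge0$, put
$$\rho(p,M)=\sup_z\,(2p'z-z'Mz).$$
This equals $p'M^\dagger p$ if $p\in\operatorname{Range}M$, and $+\infty$ otherwise. It is jointly lower semicontinuous, and it is the increasing limit of $p'(M+\varepsilon I)^{-1}p$ as $\varepsilon\downarrow0$. If $M_1\le cM_2$, then $\rho(p,M_2)\le c\,\rho(p,M_1)$.

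Write $N^{1/2}=(N_1\ N_2)$, so that $\ell=|N_1x+N_2u|^2$. A costate exists even when an optimal controller does not.

**Lemma 3.** *Fix $s\in[0,T)$ and $\xi\in\mathbb R^n$. There are square integrable predictable processes $y,q$, a square integrable random vector $\eta$, and a continuous adapted $p$ with $E\sup|p|^2<\infty$, such that on $[s,T]$*
$$dp=-(A'p+\bar A'q+N_1'y)\,dt+q\,dw,\qquad p(T)=H^{1/2}\eta,\qquad B'p+\bar B'q+N_2'y=0. \tag{19}$$
*With $\Xi=|\eta|^2+\int_s^T|y|^2dt$, they satisfy*
$$E\,\Xi=E\,p'(s)\xi=E\,\xi'V(s)\xi, \tag{20}$$
$$\rho(p(t),V(t))+\int_s^t|y|^2dr\le E[\Xi\mid\mathcal F_t]\quad\text{for all }t\in[s,T]. \tag{21}$$

*Proof.* See Appendix C. ∎

Now let $Y$ be a corrected solution with $V\le cY$, where $c\ge1$. Put
$$\psi=\rho(p,Y),\qquad\psi^\circ=\rho(p,Y_-),\qquad h(t)=\psi(t)+\int_s^t|y|^2dr.$$
By (21), $h(t)\le cE[\Xi\mid\mathcal F_t]$. By lower semicontinuity, $\psi^\circ$ obeys the same bound.

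The rank of $Y$ may change infinitely often, and $\rho$ is discontinuous where the rank drops. The next lemma shows that $\psi$ loses nothing at such times.

**Lemma 4.** *Almost surely, $\limsup_{r\uparrow t}\psi(r)\le\psi^\circ(t)$ for all $t\in(s,T]$.*

*Proof.* See Appendix D. ∎

### B. Solution to the identification problem

**Theorem 3.** *Under Assumption 2, a corrected solution $Y$ equals $V$ if and only if*

1. *$V\le cY$ for some constant $c\geq1$, and*
2. *$Y_-$ and $\lambda_Y$ are separated a.e.*

*Proof.* "Necessity" is Theorem 1.

"Sufficiency." Fix $s$ and $\xi$, and use the notation above. We show in three steps that the Snell envelope of $h$ is a martingale.

*Step 1: the envelope.* The process $h$ is the increasing limit of the càdlàg processes $p'(Y+\varepsilon I)^{-1}p+\int_s^t|y|^2dr$. Their Snell envelopes increase to a supermartingale $\hat h\le cE[\Xi\mid\mathcal F_t]$, which is càdlàg by Meyer's theorem [9, VI.18]. On each interval $[r,T]$, $\hat h$ is the smallest càdlàg supermartingale above $h$. Moreover $\hat h(T)=h(T)\le\Xi$, because $\rho(H^{1/2}\eta,H)\le|\eta|^2$.

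Write $\hat h=M-a$, where $M$ is a martingale and $a$ is increasing with $a(s)=0$. Put $\hat\psi=\hat h-\int_s^t|y|^2dr\ge\psi$.

*Step 2: $\hat\psi_-=\psi^\circ$ holds $da$-a.e.* For rational $r\in[s,T)$ and rational $\delta>0$, let
$$\tau=\inf\{t\ge r:\hat h(t)<h(t)+\delta\}\wedge T,\qquad\chi(t)=\min\{a(t\wedge\tau)-a(r),\delta\}.$$
On $[r,T]$ the process $\hat h(t)-E[\chi(T)\mid\mathcal F_t]+\chi(t)$ is a supermartingale, since $a-\chi$ increases. It is at least $\hat h-\delta\ge h$ before $\tau$, and it equals $\hat h$ from $\tau$ on. Minimality forces $\chi(T)=0$, that is, $a(\tau)=a(r)$.

For $da$-a.e. $t$ we have $a(t)>a(r)$ for all rational $r\in[s,t)$, and then $\tau<t$. So $\hat h<h+\delta$ somewhere in each interval $[r,t)$. Lemma 4 gives $\hat\psi(t-)\le\psi^\circ(t)$. The reverse inequality follows from lower semicontinuity.

*Step 3: $a=0$.* Since $\hat\psi\ge\rho(p,Y)$, the semimartingale
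$$Z=\begin{pmatrix}Y&-p\\-p'&\hat\psi\end{pmatrix}$$
is nonnegative. Choose a clock with $da=\gamma\,d\nu$, and consider a point where $\gamma>0$ and all the a.e. statements above hold.

There $p\in\operatorname{Range}Y_-$, because $\psi^\circ<\infty$. By condition 2, we can choose $x$ with
$$Y_-x=p,\qquad\lambda_Yx=0.$$
Step 2 gives $\hat\psi_-=p'x$, so $\binom x1\in\ker Z_-$. Let $u=-\Upsilon^\dagger\Gamma x$, with $\Upsilon,\Gamma$ formed from $Y$, and let $v=\bar Ax+\bar Bu$. The right side of (7) vanishes, whence
$$\mathcal G_Y(x,v)=-\beta\big[2p'(Ax+Bu)+|N_1x+N_2u|^2\big].$$
Lemma 2 and (19) now give
$$\begin{aligned}0\le\mathcal G_Z\Big(\tbinom x1,\tbinom v0\Big)&=\mathcal G_Y(x,v)+\beta\big[2x'(A'p+\bar A'q+N_1'y)-2q'v-|y|^2\big]-\gamma\\&=-\beta\,|y-N_1x-N_2u|^2-\gamma<0.\end{aligned}$$
This contradiction shows that $a=0$.

It follows that $E\psi(s)\le E\hat h(T)\le E\,\Xi$. By the definition of $\rho$ and (20),
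$$2E\,\xi'V(s)\xi-E\,\xi'Y(s)\xi\le E\psi(s)\le E\,\xi'V(s)\xi.$$
Since $Y\le V$ and $\xi$ is arbitrary, $Y(s)=V(s)$ a.s. Right continuity completes the proof. ∎

**Remark 2.**

- Condition 1 can be checked with crude controllers. It suffices to find, from each $(t,\xi)$, a controller of cost at most $cE\,\xi'Y(t)\xi$.
- Condition 2 cannot be omitted. Corrected solutions form a convex set, so the process equal to $V/2$ before $T$ is one of them.
- Condition 1 cannot be weakened to equality of null spaces. Take $\dot x=u$, $\ell=[x-(T-t)u]^2$ and $H=0$. For every $b\ge0$, the function $Y=(T-t)^2/(b+T-t)$ solves (4)–(5) with $\Lambda_Y=0$. Only $b=0$ gives the value, which is attained by $u=0$.

Finally, we obtain an existence and uniqueness criterion for the uncorrected Riccati equation. It needs no nondegeneracy of $R$, $\bar B$ or $\Upsilon$.

**Corollary 4.** *Let Assumption 2 hold.*

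1. *If $V(t-)>0$ on $(0,T]$, the cost is regular.*
2. *The Riccati equation (4)–(5) with $\Lambda_Y=0$ has a bounded, uniformly positive definite solution if and only if, for some $\delta>0$, $J(\sigma,\xi;u)\ge\delta E|\xi|^2$ for all pairs. Such a solution is unique and equals $V$.*

*Proof.* Only the zero matrix is separated from a positive definite one. So Theorem 1 gives the first statement. It also gives the "if" part of the second, since then $V\ge\delta I$.

Conversely, a solution $Y\ge\delta I$ gives the lower bound on $J$ by (9). Since $V$ is bounded, $Y$ satisfies both conditions of Theorem 3. Hence $Y=V$. ∎

## IV. Conclusions

For nonnegative weights, the correction of an irregular LQ problem is separated from the cost that remains. Its times of action and its rank are therefore the same for all comparable weights, and its jumps are Schur complements. Separation also singles out the value among the corrected solutions that are within a constant factor of it. These results concern the equation satisfied by the value. Whether an optimal controller exists can still depend on the numerical weights, as Section II-B shows.

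## Appendix

### A. Proof of Lemma 1

We use the following result [18, Section 5 and Theorem 6.1]. If $J(0,0;u)\ge\varepsilon E\int_0^T|u|^2dt$ for all $u$, with $\varepsilon>0$, then (4)–(5) has a bounded continuous solution with zero correction which satisfies (10). For deterministic data this solution is deterministic [17].

By Assumption 1, the result applies with $R+\varepsilon I$ in place of $R$. As $\varepsilon=1/j\downarrow0$, the solutions $V^\varepsilon$ decrease and stay above $-c_0I$. Their limit $V$ is bounded, ends at $H$, and satisfies (10) by an exchange of infima.

Along any pair from $(0,\xi)$, (8) shows that $x'V^\varepsilon x+\int_0^t(\ell+\varepsilon|u|^2)dr$ is a continuous submartingale. These processes decrease and are dominated by an integrable variable. Meyer's theorem [9, VI.18] states that an increasing limit of nonnegative càdlàg supermartingales is càdlàg. After changing sign and adding a martingale, it shows that $x'Vx+\int_0^t\ell\,dr$ is a càdlàg submartingale.

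Taking $x=\Phi\xi$ and polarizing shows that $\Phi'V\Phi$ is a semimartingale, and hence so is $V$. By Itô's formula, the left side of (7) for $V$ is the density of the compensator of the above submartingale. So it is nonnegative along each pair.

Take $u=Kx$, with constant rational $K$ and rational $\xi$. The closed-loop fundamental matrix is invertible, so the form is nonnegative a.e. on the graph of each such $K$. The union of these graphs is dense in $\mathbb R^{n+m}$. Thus the form is nonnegative, and $V$ is a corrected solution. ∎

### B. Proof of Lemma 2

Write $L=L_Z$, $U=(\varepsilon I+Z)^{-1}$ and $\Pi_\varepsilon=\varepsilon U_-$. As $\varepsilon\downarrow0$, $\Pi_\varepsilon$ converges boundedly to the orthogonal projector $\Pi$ onto $\ker Z_-$. At a jump $D=Z-Z_-$ we have
$$U-U_-+U_-DU_-=U_-DUDU_-\ge0.$$
Hence, by Itô's formula, the process
$$\varepsilon^2U+\int\Pi_\varepsilon\,dZ\,\Pi_\varepsilon-\int\Pi_\varepsilon LU_-L\Pi_\varepsilon\,dt$$
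is increasing. For $\delta\ge\varepsilon$ it stays increasing when $U_-$ in the last integral is replaced by the smaller matrix $(\delta I+Z_-)^{-1}$.

Let $\varepsilon\downarrow0$, using $0\le\varepsilon^2U\le\varepsilon I$ and dominated convergence for stochastic integrals. We find that
$$\int\Pi\,dZ\,\Pi-\int\Pi L(\delta I+Z_-)^{-1}L\Pi\,dt$$
is increasing. Its continuous local martingale part therefore vanishes, and a.e.
$$\Pi\alpha_Z\Pi\ge\beta\,\Pi L(\delta I+Z_-)^{-1}L\Pi.$$
For $k\in\ker Z_-$, completing the square gives $\mathcal G_Z(k,v)+\beta\delta|v|^2\ge0$. Let $\delta\downarrow0$ along a sequence. ∎

### C. Proof of Lemma 3

Assign to each pair starting at $s$ the output $\big(N_1x+N_2u,\ H^{1/2}x(T)\big)$. It lies in the product of the $L^2$ spaces of predictable processes and of $\mathcal F_T$-measurable vectors, and its squared norm is $J$.

The outputs from $(s,\xi)$ form an affine subspace. Let $(y,\eta)$ be the element of least norm in its closure. Then $E\,\Xi=E\,\xi'V(s)\xi$. The inner product of $(y,\eta)$ with an output is $0$ for pairs from $(s,0)$, and $E\,\Xi$ for pairs from $(s,\xi)$.

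Let $(p,q)$ solve the linear backward equation in (19). By Itô's formula, that inner product equals
$$E\,p'(s)x(s)+E\int_s^Tu'(B'p+\bar B'q+N_2'y)\,dt.$$
Pairs from $(s,0)$ give the last equation of (19). Pairs from $(s,\xi)$ then give (20). It also follows that, for every pair starting at a time $r\ge s$,
$$p'x+\int_r^ty'(N_1x+N_2u)\,dr'\quad\text{is a continuous martingale.} \tag{22}$$

Let $F\in\mathcal F_r$ and $z\in\mathbb Q^n$. By (22) and the inequality $2a'b\le|a|^2+|b|^2$,
$$2E\,1_Fp'(r)z\le E\,1_F\Big[|\eta|^2+\int_r^T|y|^2dt\Big]+J(r,1_Fz;u).$$
Taking the infimum over $u$, and then varying $F$ and $z$, gives (21) a.s. at each fixed time. Right continuity of $V$ and lower semicontinuity of $\rho$ extend it to all times simultaneously. ∎

### D. Proof of Lemma 4

Fix $\zeta\in\mathbb Q^n$, and regard $x^0=\Phi\zeta$ as an uncontrolled pair starting at $s$. Put
$$e=p-Yx^0,\qquad G=2V-Y,\qquad b(t)=\int_s^t|y-N_1x^0|^2dr+\mathcal D_Y^{x^0}(t).$$
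Then $Y\le G\le2cY$. Let $g=\rho(e,G)$ and $g^\circ=\rho(e_-,G_-)$. A shift of the variable in the definition of $\rho$ gives
$$\rho(e,Y)=\psi-(2p'x^0-x^{0\prime}Yx^0),\qquad\rho(e_-,Y_-)=\psi^\circ-(2p'x^0-x^{0\prime}Y_-x^0). \tag{23}$$

We first prove the analogue of the lemma for $g$. For a pair $(z,u)$ starting at $r\ge s$,
$$2e'z-z'Gz=2p'z+(z-x^0)'Y(z-x^0)-x^{0\prime}Yx^0-2z'Vz.$$
Apply (22) to the first term and (8) to the other three. This shows that
$$2e'z-z'Gz+b+2\mathcal D_V^z \tag{24}$$
is the sum of a continuous martingale and the increasing process
$$\int_r^t|y-N_1x^0-N_1z-N_2u|^2dr'+\mathcal D_Y^{z-x^0}.$$

Let $\tau>s$ be a stopping time, and put $X=g^\circ(\tau)+b(\tau-)$. This variable is integrable, by (23) and $g^\circ\le\rho(e_-,Y_-)$. For $F\in\mathcal F_r$ with $F\subseteq\{r<\tau\}$, comparing (24) at $r$ and at $\tau-$ yields
$$E\,1_F\,[2e'z-z'Gz+b](r)\le E\,1_FX+2E\,\mathcal D_V^z(T).$$
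Along a minimizing sequence from $(r,z_0)$ the last term tends to zero. Varying $F$ and $z_0\in\mathbb Q^n$, we obtain
$$g(r)+b(r)\le E[X\mid\mathcal F_r]\quad\text{a.s. on }\{r<\tau\}.$$
The martingale on the right is continuous and equals $X$ at $\tau$. Hence $\bar g(\tau)\le g^\circ(\tau)$ a.s., where $\bar g(t)$ is the upper limit of $g(r)$ as $r\uparrow t$ through the rationals. Both $\bar g$ and $g^\circ$ are predictable. By the predictable section theorem [9, Chapter IV], almost surely $\bar g\le g^\circ$ on all of $(s,T]$.

Now use $\rho(e,Y)\le2cg$ and $g^\circ\le\rho(e_-,Y_-)$ in (23). Almost surely, for all $t\in(s,T]$ and all $\zeta\in\mathbb Q^n$,
$$\limsup_{r\uparrow t,\ r\in\mathbb Q}\psi(r)\le\psi^\circ(t)+(2c-1)\Big[\psi^\circ-\big(2p'x^0-x^{0\prime}Y_-x^0\big)\Big](t).$$
The infimum of the bracket over $\zeta$ is zero, because $\psi^\circ(t)<\infty$ and $\Phi(t)\mathbb Q^n$ is dense.

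Finally, $\psi(r)$ is at most the lower limit of $\psi$ along rationals decreasing to $r$. So the restriction to rational $r$ can be removed. ∎
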